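\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eig}{\operatorname{eig}}

\begin{document}
\title[ ]{Does Optimal Groupwise Regularization Depend on the Adversary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Group Square Root Lasso (GSRL) solves a game against an adversary who
transports the data, and Blanchet and Kang use this game to define a
statistically optimal regularization parameter. The same estimator solves
many other games, with very different uncertainty sets. We ask whether the
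optimal parameter belongs to the estimator or to the game. Over a class that
includes the transport, deterministic and max-sliced adversaries, we prove
that it varies by a factor of at most two. This holds for every sample size,
dimension, data distribution and penalty norm. For the $\alpha$-$(p,s)$ group
norms the factor two is sharp, and we also find the sharp factor by which the
transport game can exceed the others. In the Euclidean case we obtain an
exact formula for the spectral norm backward error of least squares. The
invariance is special to the square loss. It fails for every other power in
$(1,\infty)$, and in logistic regression even the rate of the optimal
parameter depends on the adversary.
\end{abstract}
\maketitle

\section{Introduction}

The Group Lasso (GR-Lasso) of Yuan and Lin \cite{YL} selects predictors in
blocks, and Meier, van de Geer and B\"uhlmann \cite{MGB} carried it over to
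logistic regression. The Group Square Root Lasso (GSRL) of Bunea, Lederer and
She \cite{BLS} combines the same penalty with the root mean square loss of
\cite{BCW}, so that it can be tuned without knowing the noise level.

Blanchet and Kang \cite{BK} showed that GSRL solves a Distributionally Robust
Optimization (DRO) problem. An adversary moves the empirical distribution
within an optimal transport ball, and the radius of the ball is the
regularization parameter. They then define the optimal radius as the smallest
one for which, with prescribed confidence, some distribution in the ball has
the true regression parameter as its least squares solution.

This criterion is stated in terms of the ball, but the estimator does not
determine the ball. GSRL is also the solution against adversaries who perturb
the design matrix deterministically, and against adversaries who are
constrained only through one-dimensional projections. Each of these games has
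its own optimal radius, and each radius is a recommendation for the same
parameter of the same estimator. Our goal is to find out how far apart these
recommendations can be.

To state the answer we need some notation. The training data are
$(X_i,Y_i)\in\R^d\times\R$, $1\le i\le n$, with empirical distribution $P_n$.
For a distribution $P$ with finite second moments we write
\[
\cL_P(\gamma)=\E_P^{1/2}\big[(Y-X^T\gamma)^2\big],\qquad \cL_n=\cL_{P_n}.
\]
Given a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$, we consider
the estimator that minimizes $\cL_n(\gamma)+\lambda\|\gamma\|$. The main
example is the norm of \cite{BK},
\begin{equation}\label{norm}
\|\gamma\|_{\alpha\text{-}(p,s)}
=\Big(\sum_{j=1}^{\bar d}\alpha_j^s\,\|\gamma(G_j)\|_p^s\Big)^{1/s},
\qquad p,s\in[1,\infty],
\end{equation}
where $G_1,\dots,G_{\bar d}$ partition $\{1,\dots,d\}$ and $\alpha_j>0$. GSRL
is the case $p=2$, $s=1$, $\alpha_j=|G_j|^{1/2}$. If all groups are
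singletons, then $p$ plays no role and we set $p=2$. Likewise we set $s=2$ if
there is only one group. With these conventions, define
\begin{equation}\label{kappa}
\omega=\max\Big\{\Big|\frac1p-\frac12\Big|,\Big|\frac1s-\frac12\Big|\Big\},
\qquad \kappa=2^{1/2+\omega}\in[\sqrt2,2].
\end{equation}

Our results rest on a statistic that refers to no adversary. It compares the
losses of parameters that are mirror images in $\beta$, and we call it the
\emph{reflection statistic}:
\begin{equation}\label{S}
S_n(\beta)=\sup_{\zeta\ne0}\
\frac{\cL_n(\beta+\zeta)-\cL_n(\beta-\zeta)}{\|\beta+\zeta\|+\|\beta-\zeta\|}.
\end{equation}
For the class of admissible adversaries defined in Section \ref{sec:adv}, we
prove the following.
\medskip

\textbf{I)} The radius that an adversary needs in order to make $\beta$
optimal always lies between $S_n(\beta)$ and $2S_n(\beta)$. Hence the optimal
regularization parameters of any two games differ by a factor of at most two.
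No assumption on the data is needed.

\textbf{II)} For the norm (\ref{norm}), the optimal parameter of the transport
game exceeds that of any other game by a factor of at most $\kappa$. Both $2$
and $\kappa$ are sharp for every such norm with $d\ge2$, already in linear
models with i.i.d.\ data.

\textbf{III)} For the Euclidean norm and $n>d$, the lower bound $S_n(\beta)$
is attained by a deterministic perturbation. This gives an exact formula for
the backward error of least squares in the spectral norm.

\textbf{IV)} No such comparison holds for the other power losses or for the
logistic loss. For GR-Lasso logistic regression, one game prescribes a
parameter of order at least $n^{-1/2}$ and another prescribes $o(n^{-1/2})$.
\medskip

Section \ref{sec:adv} describes the adversaries, Section \ref{sec:opt} states
the comparison theorems, and Section \ref{sec:ex} gives the examples that
attain the constants. The proofs are in the appendices.

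We close the Introduction with the related work. Deterministic games for
regularized regression go back to El Ghaoui and Lebret \cite{EL} and to Xu,
Caramanis and Mannor \cite{XCM}. Bertsimas and Copenhaver \cite{BC} treat
general norms and point out that different uncertainty sets can give the same
estimator. Montiel Olea, Rush, Velez and Wiesel \cite{MRVW} give a
representation by max-sliced Wasserstein balls. They stress that these balls
are much larger than transport balls, and they choose the radius so as to
cover the true distribution. The criterion studied here is due to Blanchet,
Kang and Murthy \cite{BKM}. Its asymptotic theory is developed for transport
balls in \cite{BKM,BK,BMS,LBGN}. We know of no comparison of this criterion
across the games that represent one estimator.

The closest results are in numerical linear algebra, where the smallest
perturbation of a design matrix that makes $\beta$ a least squares solution is
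called the backward error. Stewart \cite{St} gave two rank-one perturbations,
which we use in degenerate cases. Wald\'en, Karlson and Sun \cite{WKS} found
the backward error in the Frobenius norm. For the spectral norm they gave
bounds that differ by a factor $\sqrt2$, and the exact value under additional
conditions. We have not found the general spectral norm case in the
literature. Hallman \cite{Ha} recently gave a variational form of the
Frobenius backward error in terms of smaller problems, and the quantity
$\theta$ in our Lemma \ref{lem:glue} is modeled on its one-predictor case.
These results concern matrix perturbations in Euclidean geometry. Ours allow
arbitrary penalty norms and perturbations of the distribution itself.

\section{Adversaries and DRO}\label{sec:adv}

\subsection{Defining an admissible adversary}
For $\xi,\eta\in\R^n$ let $\langle\xi,\eta\rangle_n=\xi^T\eta/n$ and
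$\|\xi\|_n=\langle\xi,\xi\rangle_n^{1/2}$. Let $\bX$ be the $n\times d$ design
matrix and $\bY$ the response vector. For an $n\times d$ matrix $\Delta$ with
rows $\Delta_i^T$, let $P_n^\Delta$ be the empirical distribution of the
points $(X_i+\Delta_i,Y_i)$.

An \emph{elementary move} is a matrix $\xi v^T$ with $\|\xi\|_n\le1$ and
$\|v\|_*\le1$. It shifts all observations along one direction. Let $N$ be the
matrix norm whose unit ball is the convex hull of the elementary moves, and
let
\[
T(\Delta)=\Big(\frac1n\sum_{i=1}^n\|\Delta_i\|_*^2\Big)^{1/2}.
\]
Then $\|\Delta\gamma\|_n\le T(\Delta)\|\gamma\|$ and $T(\Delta)\le N(\Delta)$.

An \emph{adversary} assigns to the data an increasing family
$\cU=(\cU_\lambda)_{\lambda\ge0}$ of sets of distributions with finite second
moments. We call it \emph{admissible} if the following two conditions hold.
\begin{itemize}
\item[(A1)] If $P\in\cU_\lambda$, then
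$|\cL_P(\gamma)-\cL_n(\gamma)|\le\lambda\|\gamma\|$ for all $\gamma$.
\item[(A2)] If $N(\Delta)\le\lambda$, then $P_n^\Delta\in\cU_\lambda$.
\end{itemize}
An admissible adversary is \emph{strong} if (A2) also holds with $T$ in place
of $N$.

\subsection{DRO Representations of GSRL}
Every admissible adversary produces the same estimator. Conversely, each of
the two conditions follows from the representation under a natural symmetry.

\begin{proposition}[Admissibility and the DRO Representation]\label{prop:rep}
\textbf{I)} If $\cU$ is admissible, then for all $\gamma$ and $\lambda$,
\begin{equation}\label{rep}
\sup_{P\in\cU_\lambda}\cL_P(\gamma)=\cL_n(\gamma)+\lambda\|\gamma\|.
\end{equation}
\textbf{II)} Suppose that the balls of a symmetric discrepancy satisfy
(\ref{rep}) with every distribution in the role of the center $P_n$. Then
they satisfy (A1).\newline
\textbf{III)} Let $\mathcal B$ be a compact convex set of $n\times d$ matrices
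that is invariant under left multiplication by orthogonal matrices. If the
sets $\{P_n^\Delta:\Delta\in\lambda\mathcal B\}$ satisfy (\ref{rep}) for all
data, then they form an admissible adversary.
\end{proposition}

The smallest admissible adversary is
$\cU^{\min}_\lambda=\{P_n^\Delta:N(\Delta)\le\lambda\}$. The largest,
$\cU^{\max}_\lambda$, consists of all $P$ that satisfy the inequality in (A1).
The following three adversaries lie between them. Each satisfies (A1) by
Minkowski's inequality, and each is strong.
\begin{enumerate}
\item The transport adversary of \cite{BK} is
$\cU^c_\lambda=\{P:\mathcal D_c(P,P_n)\le\lambda^2\}$. Here $\mathcal D_c$ is
the least expected cost over all couplings, and $c((x,y),(x',y'))$ equals
$\|x-x'\|_*^\varrho$ if $y=y'$ and $\infty$ otherwise, with $\varrho=2$.
\item The deterministic adversary of \cite{XCM,BC} is
\[
\cU^{\rm op}_\lambda=\{P_n^\Delta:\|\Delta\gamma\|_n\le\lambda\|\gamma\|
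\text{ for all }\gamma\}.
\]
For GSRL it bounds the spectral norm of each group of columns separately.
\item The max-sliced adversary allows every $P$ such that, for all $\gamma$,
the laws of $Y-X^T\gamma$ under $P$ and $P_n$ are within quadratic Wasserstein
distance $\lambda\|\gamma\|$. This is the ball of \cite{MRVW} without its
allowance for perturbing the response (see Section \ref{sec:con}).
\end{enumerate}

These sets are not comparable up to constants. Take the Euclidean norm and
suppose $\E_{P_n}[XX^T]=I$. The dilation $X\mapsto(1+\lambda)X$ gives an
element of $\cU^{\rm op}_\lambda$. It raises $\E^{1/2}\|X\|_2^2$ by
$\lambda\sqrt d$, so a transport ball needs radius $\lambda\sqrt d$ to contain
any distribution with the same second moments.

\section{Comparison of Optimal Regularization Parameters}\label{sec:opt}

\subsection{The Profile Function of an Adversary}
The \emph{profile} of $\cU$ is
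\[
\rho_{\cU}(\beta)=\inf\{\lambda:\beta\text{ minimizes }\cL_P
\text{ for some }P\in\cU_\lambda\}.
\]
We write $\rho_c$ for the profile of $\cU^c$, and similarly for the other
examples. Thus $\rho_c^2$ is the Robust Wasserstein Profile (RWP) function
$R_n$ of \cite{BKM,BK}. If the data are random and $\beta^*$ is the target
parameter, the optimal regularization parameter at level $1-\chi\in(0,1)$ is
\[
\lambda^*_{\cU}=\inf\{\lambda:\mathbb P(\rho_{\cU}(\beta^*)\le\lambda)>1-\chi\},
\]
with outer probability if the event is not measurable. For the transport
adversary this is the square root of the radius $\delta_n^*$ of \cite{BK}.

Some restriction on the adversary beyond (\ref{rep}) is necessary. Adding the
point mass at the origin to each $\cU_\lambda$ preserves (\ref{rep}) and makes
$\rho_{\cU}$ vanish identically. This is why (A1) is two-sided.

\subsection{Comparison for GSRL Linear Regression}

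\begin{theorem}[Profile Bounds: Linear Regression]\label{thm:main}
Let the data and $\beta\in\R^d$ be arbitrary.\newline
\textbf{I)} For every norm and every admissible adversary,
\[
S_n(\beta)\le\rho_{\cU}(\beta)\le2S_n(\beta).
\]
\textbf{II)} For the $\alpha$-$(p,s)$ norm and every strong adversary,
$\rho_{\cU}(\beta)\le\kappa S_n(\beta)$. In particular,
\[
S_n(\beta)^2\le R_n(\beta)\le\kappa^2S_n(\beta)^2 .
\]
In both cases there is a matrix $\Delta$ of rank at most two such that $\beta$
minimizes the loss under $P_n^\Delta$, with $N(\Delta)\le2S_n(\beta)$ in I)
and $T(\Delta)\le\kappa S_n(\beta)$ in II).
\end{theorem}

The theorem holds for each sample, so we may take quantiles.

\begin{corollary}[Invariance of the Optimal Regularization]\label{cor}
Let $\cU$ and $\cV$ be admissible. For every $n$, $d$, $\chi$, $\beta^*$ and
every law of the data,
\[
\lambda^*_{\cU}\le2\lambda^*_{\cV},\qquad\text{and}\qquad
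\{\beta:\rho_{\cV}(\beta)\le\lambda\}\subseteq
\{\beta:\rho_{\cU}(\beta)\le2\lambda\}\quad\text{for all }\lambda .
\]
If the norm is (\ref{norm}) and $\cU$ is strong, then $2$ can be replaced by
$\kappa$.
\end{corollary}

Thus uncertainty sets whose radii differ by $\sqrt d$ generate nearly the same
confidence regions. In particular, the criterion of \cite{BK} makes nearly the
same recommendation when it is applied to the deterministic game of
\cite{XCM}. The common region also has a direct description: we have
$S_n(\beta)\le\lambda$ exactly when
\[
\cL_n(\beta+\zeta)-\lambda\|\beta+\zeta\|\le
\cL_n(\beta-\zeta)+\lambda\|\beta-\zeta\|\quad\text{for all }\zeta .
\]
In words, the best-case loss of a parameter never exceeds the worst-case loss
of its mirror image in $\beta$.

In the Euclidean case the lower bound is attained. We write
$\|\Delta\|_{\rm sp}$ for the spectral norm and $\eig_{\min}$ for the smallest
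eigenvalue.

\begin{theorem}[Exact Profile: Euclidean Norm]\label{thm:euc}
Let $\|\cdot\|=\|\cdot\|_2$, $\beta\ne0$ and $\operatorname{rank}\bX<n$. Put
$r=\bY-\bX\beta$ and
$H=(\|r\|_2^2I-rr^T+\bX\beta\beta^T\bX^T)/\|\beta\|_2^2$. Then
\begin{align*}
&\min\big\{\|\Delta\|_{\rm sp}^2:\beta\text{ is a least squares solution for }
(\bX+\Delta,\bY)\big\}\\
&\qquad=nS_n(\beta)^2
=\max_{0\le\tau\le1}\eig_{\min}\big(\tau H+(1-\tau)\bX\bX^T\big).
\end{align*}
Consequently $\rho_{\rm op}(\beta)=\rho_{\max}(\beta)=S_n(\beta)$.
\end{theorem}

The rank condition holds whenever $n>d$. The last expression is the maximum of
a concave function of one variable, so it is easy to compute.

\subsection{Comparison for GR-Lasso Logistic Regression and Other Losses}
Now let $Y\in\{-1,1\}$ and $\cL_P(\gamma)=\E_P[\log(1+e^{-Y\gamma^TX})]$, for
$P$ with finite first moments. Take $\varrho=1$ and
$\cU^c_\lambda=\{P:\mathcal D_c(P,P_n)\le\lambda\}$, and define $\cU^{\max}$
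by (A1) with the new loss. The proof of Theorem 2 in \cite{BK} gives
(\ref{rep}) for $\cU^c$. The loss is $1$-Lipschitz in $Y\gamma^TX$, so
$\cU^c_\lambda\subseteq\cU^{\max}_\lambda$, and (\ref{rep}) holds for
$\cU^{\max}$ too. The two games therefore define the same estimator.

\begin{theorem}[Failure of Invariance: Logistic Regression]\label{thm:log}
Fix $d$ and the norm. Let the data be i.i.d.\ with
$\mathbb P(Y=1\mid X)=1/(1+e^{-X^T\beta^*})$ and $\beta^*\ne0$. Suppose that
$X$ has a finite second moment and an everywhere positive density. Then
\[
\liminf_{n\to\infty}\sqrt n\,\lambda_c^*>0
\qquad\text{and}\qquad
\lim_{n\to\infty}\sqrt n\,\lambda^*_{\max}=0 .
\]
\end{theorem}

For $\varrho\in(1,\infty)$, consider next
$\cL_P(\gamma)=\E_P^{1/\varrho}|Y-X^T\gamma|^\varrho$ and
$\cU^c_\lambda=\{P:\mathcal D_c(P,P_n)\le\lambda^\varrho\}$, and again define
$\cU^{\max}$ by (A1). Both adversaries satisfy (\ref{rep}), by the proof of
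Proposition \ref{prop:rep}.

\begin{proposition}[Failure of Invariance: Power Losses]\label{prop:pow}
If $\varrho\in(1,\infty)$ and $\varrho\ne2$, then
$\rho_c(\beta)/\rho_{\max}(\beta)$ is unbounded over data sets with $n=2$ and
$d=1$.
\end{proposition}

\section{Extremal Examples}\label{sec:ex}

We return to the square loss and show that the constants are sharp. Fix a norm
(\ref{norm}) with $d\ge2$. There are two coordinates on which, after rescaling
by the weights, the norm is the $\ell_m$ norm with $|1/m-1/2|=\omega$. In
these coordinates let $b_1,b_2$ be $(1,0),(0,1)$ if $m\le2$, and
$2^{-1/m}(1,1),\,2^{-1/m}(1,-1)$ if $m>2$. Let $f_1,f_2\in\R^d$ be supported
on the same two coordinates and satisfy $f_j^Tb_k=\mathbf 1\{j=k\}$.

Let $e,U,V$ be independent. The variable $V$ is a uniform random sign. Each of
$e$ and $U$ takes the values $\pm n^{1/3}$ with probability $n^{-2/3}/2$ each,
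and is zero otherwise. We draw $n$ i.i.d.\ observations from the linear model
\begin{equation}\label{model}
X=nUf_1+Vf_2,\qquad Y=X^T\beta^*+e,\qquad\beta^*=b_1 .
\end{equation}
The law depends on $n$. For each $n$ the errors are centered and independent
of the predictors, as assumed in \cite{BK}.

\begin{theorem}[Sharpness of the Constants]\label{thm:sharp}
Let $z$ be the $1-\chi/2$ quantile of the standard normal law. In the model
(\ref{model}), as $n\to\infty$,
\[
\sqrt n\,\lambda^*_{\min}\to\frac{\sqrt2\,z}{\kappa},\qquad
\sqrt n\,\lambda^*_c\to\frac z{\sqrt2},\qquad
\sqrt n\,\lambda^*_{\max}\to\frac z{\sqrt2\,\kappa}.
\]
Hence $\lambda^*_{\min}/\lambda^*_{\max}\to2$ and
$\lambda^*_c/\lambda^*_{\max}\to\kappa$, and neither constant in Theorem
\ref{thm:main} or Corollary \ref{cor} can be lowered.
\end{theorem}

For GSRL with at least two groups we have $\kappa=2$. In that case the
transport adversary of \cite{BK} itself attains the full factor two.

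\section{Conclusion and Extensions}\label{sec:con}

For the square loss, the optimal regularization parameter of \cite{BK} is a
property of the estimator up to a factor of two, and it can be read from the
loss and the penalty through $S_n$. For the logistic loss it is a property of
the game, so the choice of adversary needs its own justification.

The linear result extends to adversaries who also perturb the response. For
$\beta\ne0$, the proof of Theorem \ref{thm:main} is unchanged if $\zeta$ is
confined to a subspace and the loss is minimized only along that subspace. One
can then add a zero predictor whose coefficient is frozen at one. This covers
the max-sliced balls of \cite{MRVW} in their original form. We have not
determined the exact rate of $\lambda^*_{\max}$ in Theorem \ref{thm:log}, nor
the best constant for regression with several responses.

\appendix

\section{Technical Proofs}

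We begin with a property of the $\alpha$-$(p,s)$ norm. We then prove the DRO
representation, the profile bounds and their sharpness. For a positive
semidefinite matrix $M$ we write $|\gamma|_M=(\gamma^TM\gamma)^{1/2}$. We use
the two convex sets
\[
\mathcal Q=\{M\succeq0:|\gamma|_M\le\|\gamma\|\text{ for all }\gamma\},\qquad
\mathcal C=\operatorname{conv}\{vv^T:\|v\|_*\le1\}\subseteq\mathcal Q .
\]
In each of them the positive definite matrices are dense. We say that $v$
\emph{norms} $\gamma$ if $\|v\|_*\le1$ and $v^T\gamma=\|\gamma\|$.

\subsection{Planes in the $\alpha$-$(p,s)$ Norm}
The next estimate is of the type proved by Lewis \cite{Le} for $L_p$ and by
Pisier \cite{Pi} for interpolation spaces. We include the standard argument to
have it in the form that we need.

\begin{proposition}\label{prop:plane}
Let the norm be (\ref{norm}) and let $D=2^\omega$. For every subspace
$E\subseteq\R^d$ of dimension at most two there is $M\in\mathcal Q$ with
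$\|\gamma\|\le D|\gamma|_M$ for all $\gamma\in E$.
\end{proposition}

\begin{proof}
We first show that, for finite families $x_i\in E$ and $z_j\in\R^d$,
\begin{equation}\label{dom}
\sum_ix_ix_i^T\preceq\sum_jz_jz_j^T\quad\Longrightarrow\quad
\sum_i\|x_i\|^2\le D^2\sum_j\|z_j\|^2 .
\end{equation}
Under the hypothesis, the map $(z_j^Tv)_j\mapsto(x_i^Tv)_i$ is a well-defined
Euclidean contraction of rank at most two. Extend it by zero on the orthogonal
complement of its domain, and call its matrix $K$. Then
$x_i=\sum_jK_{ij}z_j$.

For a complex normed space $B$, let $K$ act on finite sequences in $B$,
equipped with the $\ell_2(B)$ norm. By the triangle and Cauchy--Schwarz
inequalities, its operator norm is at most $\|K\|_F\le\sqrt2$. If $B$ is a
Hilbert space, the operator norm is at most one. This settles the case
$\omega=0$. If $\omega>0$, there are $p_0,s_0\in[1,\infty]$ with
\[
\frac1p=\frac{2\omega}{p_0}+\frac{1-2\omega}2,\qquad
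\frac1s=\frac{2\omega}{s_0}+\frac{1-2\omega}2 .
\]
Absorb the weights by rescaling and pad the groups with zeros to equal size.
The Riesz--Thorin theorem for mixed norms \cite{BP} states that the operator
norm is log-convex in the reciprocals of the exponents. For
$B=\ell_s(\ell_p)$ it is therefore at most $(\sqrt2)^{2\omega}=D$. This proves
(\ref{dom}).

For a symmetric matrix $A$ define
\[
\phi(A)=\inf\Big\{\sum_j\|z_j\|^2-D^{-2}\sum_i\|x_i\|^2:\ x_i\in E,\ \
A+\sum_ix_ix_i^T\preceq\sum_jz_jz_j^T\Big\}.
\]
Feasible families exist for every $A$. By (\ref{dom}), a feasible value for
$A$ and one for $-A$ have a nonnegative sum. Hence $\phi$ is finite, and it is
sublinear. The Hahn--Banach theorem gives a symmetric $M$ with
$\operatorname{tr}(MA)\le\phi(A)$ for all $A$. Since
$\phi(-\gamma\gamma^T)\le0$ and $\phi(\gamma\gamma^T)\le\|\gamma\|^2$, we have
$M\in\mathcal Q$. For $\gamma\in E$ we have
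$\phi(-\gamma\gamma^T)\le-D^{-2}\|\gamma\|^2$, which gives
$\|\gamma\|\le D|\gamma|_M$.
\end{proof}

\subsection{Proof of the DRO Representation}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
For I), the upper bound is (A1). Write $\bY-\bX\gamma=\cL_n(\gamma)\xi$ with
$\|\xi\|_n=1$, and let $v$ norm $\gamma$. The matrix $\Delta=-\lambda\xi v^T$
is allowed by (A2) and attains the bound.

For II), if $P$ lies in the ball of radius $\lambda$ about $P_n$, then $P_n$
lies in the ball of radius $\lambda$ about $P$. Applying (\ref{rep}) at both
centers gives (A1).

For III), the zero data set gives
$\max_{\Delta\in\mathcal B}\|\Delta\gamma\|_n=\|\gamma\|$, and (A1) follows
from the triangle inequality. Every contraction of $\R^n$ is a convex
combination of orthogonal matrices. So if $\Delta\in\mathcal B$ and
$\|\xi\|_n,\|\eta\|_n\le1$, then $\mathcal B$ contains
$(\xi\eta^T/n)\Delta=\xi v^T$, where $v=\Delta^T\eta/n$. The vectors $v$ of
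this form make up a compact set with support function $\|\cdot\|$, so their
convex hull is the dual unit ball. Thus $\mathcal B$ contains every elementary
move, and (A2) follows by convexity.
\end{proof}

\subsection{Proof of the Profile Bounds for Linear Regression}
Fix $\beta$, and write $S=S_n(\beta)$ and $r=\bY-\bX\beta$. The parameter
$\beta$ minimizes the loss under $P_n^\Delta$ if and only if
\[
\Psi(\Delta):=\tfrac1n(\bX+\Delta)^T(r-\Delta\beta)=0 .
\]
The plan is to cancel one component $\zeta^T\Psi$ by an explicit matrix of
rank two that depends continuously on $\zeta$. A fixed point argument then
cancels all components at once.

Let $\mathbb S$ be the Euclidean unit sphere of $\R^d$. For $\beta\neq0$,
$\zeta\in\mathbb S$ and $M\succ0$, put $u=\bX\zeta$, $x=|\beta|_M$,
$y=|\zeta|_M$ and
\[
a=\frac\beta x-\frac\zeta y,\qquad b=\frac\beta x+\frac\zeta y,\qquad
w_\pm=\frac rx\pm\frac uy .
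\]
Then $a^TMb=0$ and $|a|_M^2+|b|_M^2=4$. Define
\begin{equation}\label{theta}
\theta(\zeta,M)=\frac12\,\big|\|w_+\|_n-\|w_-\|_n\big|
=\frac{2|\langle r,u\rangle_n|}{\|yr+xu\|_n+\|yr-xu\|_n},
\end{equation}
where the second expression is valid for $r\neq0$.

\begin{lemma}\label{lem:glue}
Suppose that $\beta\ne0$ and $\|r\|_n>\lambda\|\beta\|$. Let
$\zeta\mapsto M_\zeta$ be a continuous map from $\mathbb S$ to the positive
definite elements of $\mathcal Q$, with $\theta(\zeta,M_\zeta)\le\lambda$ for
all $\zeta$. Then there is $\Delta$ of rank at most two with $\Psi(\Delta)=0$
and $T(\Delta)\le\lambda$. If every $M_\zeta$ lies in $\mathcal C$, then also
$N(\Delta)\le\lambda$.
\end{lemma}

\begin{proof}
Fix $\zeta\in\mathbb S$ and let $M=M_\zeta$. If $w_+$ or $w_-$ were zero, we
would have $\theta=\|r\|_n/x\ge\|r\|_n/\|\beta\|>\lambda$. So the unit vectors
$\xi_\pm=w_\pm/\|w_\pm\|_n$ are defined. Set
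\[
\Delta_\zeta=\mu\big[\xi_+(Ma)^T-\xi_-(Mb)^T\big],\qquad
\mu=\tfrac14\big(\|w_+\|_n-\|w_-\|_n\big).
\]
This matrix is continuous in $\zeta$, and $2|\mu|=\theta\le\lambda$.

Let $w'_\pm=(r-\Delta_\zeta\beta)/x\pm(u+\Delta_\zeta\zeta)/y$. Since
$a^TMb=0$,
\[
w'_+=w_+-\Delta_\zeta a=\big(\|w_+\|_n-\mu|a|_M^2\big)\xi_+,\qquad
w'_-=w_--\Delta_\zeta b=\big(\|w_-\|_n+\mu|b|_M^2\big)\xi_- .
\]
The two coefficients are equal, by the choice of $\mu$. Therefore
\begin{equation}\label{tangent}
\zeta^T\Psi(\Delta_\zeta)
=\frac{xy}4\big(\|w'_+\|_n^2-\|w'_-\|_n^2\big)=0 .
\end{equation}

We next bound the size of $\Delta_\zeta$. Since $M\in\mathcal Q$, the
Cauchy--Schwarz inequality gives $\|M\gamma\|_*\le|\gamma|_M$ for all
$\gamma$. Row $i$ of $\Delta_\zeta$ is $\mu M(\xi_{+,i}a-\xi_{-,i}b)$, so
\[
T(\Delta_\zeta)^2\le\frac{\mu^2}n\sum_{i=1}^n
\big(\xi_{+,i}^2|a|_M^2+\xi_{-,i}^2|b|_M^2\big)=4\mu^2\le\lambda^2 .
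\]
If $M=\sum_kc_kv_kv_k^T$ is a convex combination with $\|v_k\|_*\le1$, then
Jensen's inequality gives
\begin{align*}
N(\Delta_\zeta)&\le|\mu|\sum_kc_k\big\|(v_k^Ta)\xi_+-(v_k^Tb)\xi_-\big\|_n\\
&\le|\mu|\big(|a|_M^2+|b|_M^2-2\langle\xi_+,\xi_-\rangle_n\,a^TMb\big)^{1/2}
=2|\mu|\le\lambda .
\end{align*}

Extend the family to the closed unit ball by $\Delta_{t\zeta}=t\Delta_\zeta$
for $0\le t\le1$. The extension is continuous and obeys the same bounds on
rank and size. Suppose that $\Psi(\Delta_\zeta)$ has no zero in the ball. By
Brouwer's theorem, the map
$\zeta\mapsto\Psi(\Delta_\zeta)/\|\Psi(\Delta_\zeta)\|_2$ then has a fixed
point. This point lies on $\mathbb S$ and satisfies
$\zeta^T\Psi(\Delta_\zeta)>0$, which contradicts (\ref{tangent}).
\end{proof}

We construct $M_\zeta$ by the following selection principle. Suppose that, for
each $\zeta\in\mathbb S$, the matrices $M$ satisfying some condition form a
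nonempty convex set. Suppose also that, for each $M$, the condition holds on
an open set of $\zeta$. Cover $\mathbb S$ by finitely many of these open sets
and average the corresponding matrices with a subordinate partition of unity.
The result is a continuous map $M_\zeta$ that satisfies the condition
everywhere.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Lower bound.} If $\beta$ minimizes $\cL_P$, then
$\cL_P(\beta+\zeta)=\cL_P(\beta-\zeta)$, because $\cL_P^2$ is quadratic. If
also $P\in\cU_\lambda$, two applications of (A1) give
\[
\cL_n(\beta+\zeta)-\cL_n(\beta-\zeta)\le
\lambda\big(\|\beta+\zeta\|+\|\beta-\zeta\|\big).
\]
Hence $S\le\rho_{\cU}(\beta)$.

For the upper bounds, fix $\lambda>2S$ in case I) and $\lambda>\kappa S$ in
case II). We find $\Delta$ of rank at most two with $\Psi(\Delta)=0$ and
$N(\Delta)\le\lambda$, respectively $T(\Delta)\le\lambda$. The theorem then
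follows by compactness as $\lambda$ decreases to its bound.

\emph{Degenerate cases.} If $r=0$, take $\Delta=0$. If $\beta=0$ and $r\ne0$,
let $v=\bX^Tr/(n\|r\|_n^2)$ and $\Delta=-rv^T$. Then $\Psi(\Delta)=0$. Letting
$\zeta\to0$ along rays in (\ref{S}) gives
$S\ge\|\nabla\cL_n(0)\|_*=\|r\|_n\|v\|_*\ge N(\Delta)$. If $\beta\ne0$ and
$\|r\|_n\le\lambda\|\beta\|$, let $v$ norm $\beta$ and take
$\Delta=rv^T/\|\beta\|$. Then $r-\Delta\beta=0$ and $N(\Delta)\le\lambda$. In
the remaining case $\beta\neq0$ and $\|r\|_n>\lambda\|\beta\|$, so it suffices
to construct the map $M_\zeta$ of Lemma \ref{lem:glue}. Let
$0<\epsilon\le1/2$.

\emph{Case I).} Put $\sigma=\|r\|_n>0$, $h=\|u\|_n$ and
$W=\|h\beta+\sigma\zeta\|+\|h\beta-\sigma\zeta\|>0$. We ask for a positive
definite $M\in\mathcal C$ with
\begin{equation}\label{sel1}
\sigma|\zeta|_M+h|\beta|_M>(1-\epsilon)W/2 .
\end{equation}
The left side is concave in $M$, and both sides are continuous in $\zeta$. Let
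$v_\pm$ norm $h\beta\pm\sigma\zeta$. For
$M=(v_+v_+^T+v_-v_-^T)/2$, the left side is at least
\[
\frac12\sum_\pm\big(\sigma|v_\pm^T\zeta|+h|v_\pm^T\beta|\big)\ge\frac W2 .
\]
A nearby positive definite element of $\mathcal C$ thus satisfies
(\ref{sel1}), and the selection principle gives a continuous $M_\zeta$.

If $h=0$, then $\theta=0$. Otherwise let $\bar r=r/\sigma$, $\bar u=u/h$ and
$\Phi=\|\bar r+\bar u\|_n+\|\bar r-\bar u\|_n$. For $A,B\ge0$, the vectors
$A\bar r\pm B\bar u$ and $B\bar r\pm A\bar u$ have the same length. Averaging
them gives
$\|A\bar r\pm B\bar u\|_n\ge\frac{A+B}2\|\bar r\pm\bar u\|_n$. We use this in
(\ref{theta}) with $A=\sigma y$ and $B=hx$, and obtain
\[
\theta(\zeta,M_\zeta)\le\frac{4|\langle r,u\rangle_n|}{\Phi\,(\sigma y+hx)}
\le\frac{8|\langle r,u\rangle_n|}{(1-\epsilon)\Phi W}.
\]
On the other hand, testing (\ref{S}) at $\pm(\sigma/h)\zeta$ gives
\[
S\ge\frac{\sigma\,\big|\|\bar r+\bar u\|_n-\|\bar r-\bar u\|_n\big|}{W/h}
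=\frac{4|\langle r,u\rangle_n|}{\Phi W}.
\]
So $\theta\le2S/(1-\epsilon)$, which is at most $\lambda$ for small
$\epsilon$.

\emph{Case II).} Put $\bar\beta=\beta/\|\beta\|$ and
$\bar\zeta=\zeta/\|\zeta\|$. We ask for a positive definite $M\in\mathcal Q$
with
\begin{equation}\label{sel2}
\|A\bar\beta+B\bar\zeta\|<D\,|A\bar\beta+B\bar\zeta|_M+\epsilon
\qquad\text{for all }(A,B)\in[-2,2]^2 .
\end{equation}
Such matrices exist by Proposition \ref{prop:plane} and density. They form a
convex set, and the condition is open in $\zeta$ because the square is
compact. Again we obtain a continuous $M_\zeta$.

Taking $(A,B)=(2,0)$ and $(0,2)$, and using $D\le\sqrt2$, we find that
$|\bar\beta|_M$ and $|\bar\zeta|_M$ exceed $1/2$. So (\ref{sel2}) applies to
the vectors $a$ and $b$, and
\[
\|a\|+\|b\|\le D\big(|a|_M+|b|_M\big)+2\epsilon\le2\sqrt2D+2\epsilon
=2(\kappa+\epsilon).
\]
The points $xa$ and $xb$ are mirror images in $\beta$, with
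$\cL_n(xa)=x\|w_+\|_n$ and $\cL_n(xb)=x\|w_-\|_n$. Hence (\ref{S}) gives
$2\theta\le S(\|a\|+\|b\|)$. So $\theta\le(\kappa+\epsilon)S$, which is at
most $\lambda$ for small $\epsilon$.
\end{proof}

\subsection{Proof of Sharpness}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $m\le2$, then $\|Ab_1+Bb_2\|=\|(A,B)\|_m$ and $\kappa=2^{1/m}$. If $m>2$,
then $\|Ab_1+Bb_2\|=2^{-1/m}\|(A+B,A-B)\|_m$ and $\kappa=2^{1-1/m}$. In both
cases, the inequality of means and the comparison of $\ell_m$ with $\ell_2$
and $\ell_\infty$ give
\begin{equation}\label{plane}
\kappa\sqrt{|AB|}\le\|Ab_1+Bb_2\|\le
\min\Big\{|A|+|B|,\ \frac\kappa{\sqrt2}\sqrt{A^2+B^2}\Big\}.
\end{equation}

We use $e,U,V$ also for the sample vectors. Let $\Gamma$ be their Gram matrix
for $\langle\cdot,\cdot\rangle_n$, and let $g=\langle e,V\rangle_n$. By
Chebyshev's inequality, $\Gamma\to I$ in probability. By Lindeberg's theorem,
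$\sqrt n\,g\Rightarrow\mathcal N(0,1)$. Since $\E|e|=n^{-1/3}$, we have
$\E_{P_n}(|e|+|V|)^2\to2$ in probability. Finally, with probability at least
$1-n^{-1/3}$ we have $e_iU_i=0$ for all $i$, and we work on this event.

We first bound $\rho_{\max}$. For $\gamma\in\R^d$ write $A=f_1^T\gamma$ and
$B=f_2^T\gamma$. The vector $Ab_1+Bb_2$ is a coordinate projection of
$\gamma$, so its norm is at most $\|\gamma\|$. For $t\in\R$,
\begin{align*}
Q(t,\gamma)&:=\E_{P_n}(tY-X^T\gamma)^2=\|te+n(t-A)U-BV\|_n^2\\
&\ge\eig_{\min}(\Gamma)\big(t^2+n^2(t-A)^2+B^2\big)\ge k_n(A^2+B^2),
\end{align*}
where $k_n=\eig_{\min}(\Gamma)\,n^2/(1+n^2)\to1$ in probability. When
$k_n>|g|$, the quadratic form $Q+2gAB$ is at least $(k_n-|g|)(A^2+B^2)\geq0$.
It is therefore the second moment form of a centered Gaussian law $P$, and
\[
\cL_P^2(\gamma)=\cL_n^2(\gamma)+2gAB .
\]
At $\beta^*$, where $(A,B)=(1,0)$, the gradient of $\cL_n^2$ in $(A,B)$ is
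$(0,-2g)$, and that of $2gAB$ is $(0,2g)$. So $\beta^*$ minimizes $\cL_P$. By
(\ref{plane}),
\[
|\cL_P(\gamma)-\cL_n(\gamma)|\le\frac{|g|\,|AB|}{\sqrt{(k_n-|g|)(A^2+B^2)}}
\le\frac{|g|\,\|\gamma\|}{\sqrt2\,\kappa\sqrt{k_n-|g|}},
\]
and the left side is zero if $A=B=0$. Hence
\begin{equation}\label{up}
\rho_{\max}(\beta^*)\le(1+o_P(1))\,\frac{|g|}{\sqrt2\,\kappa}.
\end{equation}

Now let $\delta$ be a random displacement of the predictor, coupled with a
draw from $P_n$, such that $\E\|\delta\|_*^2\le\lambda^2$ and $\beta^*$ is
optimal after the displacement. The normal equation in the direction $b_2$
reads $\E[(V+\delta^Tb_2)(e-\delta^Tb_1)]=0$. It follows that
\begin{equation}\label{low}
|g|\le\big|\E[\delta^T(eb_2-Vb_1)]\big|+\lambda^2 .
\end{equation}
By (\ref{plane}), the first term on the right is at most
$\lambda\,\E_{P_n}^{1/2}(|e|+|V|)^2=\lambda(\sqrt2+o_P(1))$. For an elementary
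move $\xi v^T$, the same term is at most
\[
\big\|\langle\xi,e\rangle_nb_2-\langle\xi,V\rangle_nb_1\big\|
\le\frac\kappa{\sqrt2}\,\|\Gamma\|_{\rm sp}^{1/2}.
\]
By convexity it is at most $\lambda(\kappa/\sqrt2+o_P(1))$ for every matrix
with $N(\Delta)\le\lambda$. Since $g=o_P(1)$, inequality (\ref{low}) gives
\[
\rho_c(\beta^*)\ge(1-o_P(1))\frac{|g|}{\sqrt2},\qquad
\rho_{\min}(\beta^*)\ge(1-o_P(1))\frac{\sqrt2\,|g|}\kappa .
\]
Theorem \ref{thm:main} gives $\rho_c\le\kappa\rho_{\max}$ and
$\rho_{\min}\le2\rho_{\max}$. So these two bounds and (\ref{up}) are all
asymptotic equalities. The quantiles converge because
$\sqrt n\,|g|\Rightarrow|\mathcal N(0,1)|$.
\end{proof}

\section{Additional Proofs}

This appendix treats logistic regression, the other power losses and the
exact Euclidean formula.

\subsection{Proof for Logistic Regression}
Let $\ell(t)=\log(1+e^{-t})$. For a finitely supported signed measure $\nu$
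put $F_\nu(\gamma)=\int\ell(\gamma^Tz)\,\nu(dz)$. The next lemma says that the
slope of a logistic loss can be changed at almost no cost in its values.

\begin{lemma}\label{lem:bern}
For every $\epsilon>0$ there is a finitely supported signed measure $\nu$ on
$\R$, of total mass zero, with $F_\nu'(1)=1$ and $|F_\nu(t)|\le\epsilon|t|$
for all $t$.
\end{lemma}

\begin{proof}
Define
\[
h(x)=e^{-x}\big(\ell(e^x)+\ell(-e^x)-2\ell(0)\big)=2e^{-x}\log\cosh(e^x/2),
\]
so that $0\le h\le1$. Let $\mathcal H$ be the linear span of the translates of
$h$. To $\varphi=\sum_jc_jh(\cdot+x_j)\in\mathcal H$ associate the measure
\[
\nu=\sum_jc_je^{-x_j}\big(\delta_{e^{x_j}}+\delta_{-e^{x_j}}-2\delta_0\big).
\]
Then $F_\nu(t)=|t|\varphi(\log|t|)$ for $t\ne0$, and
$F_\nu'(1)=\varphi(0)+\varphi'(0)$.

If the lemma fails, there is a constant $C$ with
$|\varphi'(0)|\le C\|\varphi\|_\infty$ on $\mathcal H$. By translation
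invariance, $\|\varphi'\|_\infty\le C\|\varphi\|_\infty$. A difference
quotient of $\varphi$ lies in $\mathcal H$, and its supremum norm is at most
$C\|\varphi\|_\infty$. Iterating $k$ times and letting the step tend to zero
gives $\|h^{(k)}\|_\infty\le C^k$. So $h$ extends to an entire function. But
$h+h'=\tanh(e^x/2)$ has a pole at $x=\log\pi+i\pi/2$, which is a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
The vector $Z=YX$ has a positive density. The score
$g_n=\nabla\cL_n(\beta^*)=\E_{P_n}[Z\ell'(Z^T\beta^*)]$ has mean zero, and
$\sqrt n\,g_n$ has a nondegenerate normal limit.

The function $t\ell'(t)$ is $2$-Lipschitz. So if $\nabla\cL_P(\beta^*)=0$,
then $|g_n^T\beta^*|\le2\|\beta^*\|\,\mathcal D_c(P,P_n)$. Hence
$\rho_c(\beta^*)\ge|g_n^T\beta^*|/(2\|\beta^*\|)$, which proves the first
assertion.

For the second, choose a basis $v_1,\dots,v_d$ of $\R^d$ with
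$v_k^T\beta^*=1$, and let $V$ be the matrix with these columns. Fix
$\epsilon>0$. Let $\nu_k$ be the image of the measure in Lemma \ref{lem:bern}
under $t\mapsto tv_k$. Then
\[
\nabla F_{\nu_k}(\beta^*)=v_k,\qquad
|F_{\nu_k}(\gamma)|\le\epsilon\|v_k\|_*\|\gamma\| .
\]
Replace each Dirac mass $\delta_z$ in $\nu_k$ by the uniform distribution on
the observations with $\|Z_i-z\|_*\le\eta$, and call the result $\nu_{k,n}$.
It has total mass zero. Let $V_n$ be the matrix with columns
$\nabla F_{\nu_{k,n}}(\beta^*)$. The function $\ell$ is $1$-Lipschitz and
$z\ell'(z^T\beta^*)$ is continuous. So we can fix $\eta>0$, independently of
$n$, such that
\[
|F_{\nu_{k,n}}(\gamma)|\le2\epsilon\|v_k\|_*\|\gamma\|\quad
\text{for all }\gamma,\qquad
\|V_n^{-1}\|_{\rm sp}\le2\|V^{-1}\|_{\rm sp},
\]
whenever each of the finitely many neighborhoods contains an observation.

With probability tending to one, each neighborhood contains a fixed positive
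fraction of the sample. Then $\nu_{k,n}$ gives weight $O(1/n)$ to each
observation. Put $(c_1,\dots,c_d)^T=-V_n^{-1}g_n=O_P(n^{-1/2})$. With
probability tending to one, $P=P_n+\sum_kc_k\nu_{k,n}$ is a probability
distribution on the observations. It satisfies $\nabla\cL_P(\beta^*)=0$ and
\[
|\cL_P(\gamma)-\cL_n(\gamma)|\le C\epsilon\|g_n\|_2\|\gamma\|,
\]
where $C$ depends only on the basis and the norm. Since $\epsilon$ is
arbitrary, $\sqrt n\,\rho_{\max}(\beta^*)\to0$ in probability.
\end{proof}

\subsection{Proof for Power Losses}

\begin{proof}[Proof of Proposition \ref{prop:pow}]
Take the absolute value as the norm and let $\beta=1$. With
$\psi(x)=|x|^{\varrho-1}\operatorname{sign}(x)$, the parameter $\beta$ is
optimal for $P$ exactly when $\E_P[\psi(Y-X)X]=0$. Let $\xi$ equal $1$ with
probability $2/3$ and $-2$ with probability $1/3$. Then $\E\xi=0$ and
$\E\psi(\xi)=(2-2^{\varrho-1})/3\ne0$. After changing the sign of $\xi$ if
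necessary, we have $\E\psi(\xi)>0$. For small $\eta>0$, take the two data
points $(X,Y)=(1,0)$ and $(t,t)$, where
\[
t=\frac{1+\eta^\varrho\,\E|\xi|^\varrho}{\eta^{\varrho-1}\,\E\psi(\xi)}.
\]

Let $P$ be obtained by replacing the second point with $(t-\eta\xi,t)$. The
choice of $t$ makes $\beta$ optimal for $P$. We have $\cL_P(0)=\cL_n(0)$. For
$\gamma\ne0$ and $x=t(1-\gamma)/\gamma$,
\[
2^{1/\varrho}\,\frac{\cL_P(\gamma)-\cL_n(\gamma)}{|\gamma|}
=\big(1+\E|x+\eta\xi|^\varrho\big)^{1/\varrho}
-\big(1+|x|^\varrho\big)^{1/\varrho}.
\]
Since $\E\xi=0$, Jensen's inequality and Taylor's formula give
\[
0\le\E|x+\eta\xi|^\varrho-|x|^\varrho
\le C\eta^{\min(\varrho,2)}(1+|x|)^{\max(\varrho-2,0)};
\]
for $\varrho<2$ we use that $\psi$ is H\"older continuous of order
$\varrho-1$. By concavity of the $\varrho$-th root, the right side of the
preceding identity is at most this bound times
$(1+|x|^\varrho)^{1/\varrho-1}$. It is therefore
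$O(\eta^{\min(\varrho,2)})$ uniformly in $x$, and
$\rho_{\max}(1)=O(\eta^{\min(\varrho,2)})$.

Now suppose that random displacements $\Delta_1,\Delta_2$ of the two points
make $\beta$ optimal, at a transport cost of at most $\lambda^\varrho$ with
$\lambda\le1/4$. Each displacement has $L^\varrho$ norm at most $2\lambda$.
The optimality condition gives
\[
2^{-\varrho}\le\E|1+\Delta_1|^\varrho
=-t\,\E\psi(\Delta_2)-\E|\Delta_2|^\varrho\le t(2\lambda)^{\varrho-1}.
\]
Hence $\rho_c(1)\ge C'\eta$ for some $C'>0$ and all small $\eta$. The ratio
$\rho_c(1)/\rho_{\max}(1)$ tends to infinity as $\eta\to0$.
\end{proof}

\subsection{Proof of the Exact Euclidean Formula}
We use two known facts. Parrott's theorem \cite{Pa} states that if one row and
one column of a matrix are prescribed consistently, then the other entries can
be chosen so that the spectral norm equals the larger of the Euclidean lengths
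of that row and that column. Yuan's lemma \cite{Yu} states that if $A,B$ are
symmetric and $\max(v^TAv,v^TBv)\ge0$ for all $v$, then some convex
combination of $A$ and $B$ is positive semidefinite. The parametrization by a
unit vector in Step 1 comes from \cite{WKS}.

\begin{proof}[Proof of Theorem \ref{thm:euc}]
In this proof all vector norms are Euclidean. Let $\mu^2$ be the minimum in
the statement and let $\bar S=\sqrt n\,S_n(\beta)$. Theorem \ref{thm:main}
gives $\bar S\le\mu$. Fix a unit vector $v_0$ with $\bX^Tv_0=0$.

\emph{Step 1: the eigenvalue formula.} For every unit vector $v$,
\[
\|r-vv^T\bY\|^2=\|r\|^2-(v^Tr)^2+(v^T\bX\beta)^2=\|\beta\|^2\,v^THv .
\]
We claim that
\begin{equation}\label{minmax}
\mu^2=\min_{\|v\|=1}\max\{v^THv,\ v^T\bX\bX^Tv\}.
\end{equation}
Given a unit vector $v$, consider the conditions
\begin{equation}\label{rowcol}
\Delta\beta=r-vv^T\bY,\qquad\Delta^Tv=-\bX^Tv .
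\end{equation}
In suitable orthonormal bases they prescribe one column and one row of
$\Delta$. They are consistent, since both give $v^T\Delta\beta=-v^T\bX\beta$,
and they imply $\Psi(\Delta)=0$. Parrott's theorem now gives the inequality
$\le$ in (\ref{minmax}).

Conversely, let $\Psi(\Delta)=0$ and $w=r-\Delta\beta$. If $w\ne0$, then
$v=w/\|w\|$ satisfies $(\bX+\Delta)^Tv=0$ and $v^T\bY=\|w\|$. So
(\ref{rowcol}) holds, and $\|\Delta\|_{\rm sp}^2$ is at least the maximum in
(\ref{minmax}) at $v$. If $w=0$, then
$\|\Delta\|_{\rm sp}^2\ge\|r\|^2/\|\beta\|^2$, which is at least that maximum
at $v_0$. This proves (\ref{minmax}). Yuan's lemma, applied to $H-\mu^2I$ and
$\bX\bX^T-\mu^2I$, turns it into
\[
\mu^2=\max_{0\le\tau\le1}\eig_{\min}\big(\tau H+(1-\tau)\bX\bX^T\big).
\]

\emph{Step 2: adding zero observations.} Append $d$ zero rows to $(\bX,\bY)$.
This leaves $\bar S$ unchanged. The matrix $\tau H+(1-\tau)\bX\bX^T$ acquires
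the additional eigenvalue $\tau\|r\|^2/\|\beta\|^2$. Testing with $v_0$ shows
that its smallest eigenvalue was already at most this number. By Step 1, $\mu$
is unchanged as well.

Write a perturbation of the enlarged design as a block $\Delta$ on the old
rows and a $d\times d$ block $\Delta_0$ on the new rows, and let
$W=\Delta^T\Delta+\Delta_0^T\Delta_0$. As the perturbation ranges over the
spectral ball of radius $\bar S$, the left side of the normal equations ranges
over
\[
\mathcal K=\big\{\bX^Tr+\Delta^Tr-\bX^T\Delta\beta-W\beta:\
\Delta^T\Delta\preceq W\preceq\bar S^2I\big\}.
\]
This set is compact and convex. To prove $\mu\le\bar S$ we must show that
$0\in\mathcal K$. By separation, it suffices to find for each $\zeta$ an
element $k\in\mathcal K$ with $\zeta^Tk\le0$.

\emph{Step 3: one direction.} We work with the enlarged data. Let
$u=\bX\zeta$. If $r^Tu\le0$, the zero perturbation will do. Otherwise, for
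$t\ge0$ put $a=\beta-t\zeta$, $b=\beta+t\zeta$ and $w_\pm=r\pm tu$. The
continuous function
\[
t\mapsto(a^Tb)\,\|w_+\|\|w_-\|+(w_+^Tw_-)\,\|a\|\|b\|
\]
is positive at zero and negative for large $t$. Fix a zero $t>0$, and note
that $\|w_+\|>\|w_-\|$. There are unit vectors $\xi_\pm$ with
\[
w_\pm=\|w_\pm\|\xi_\pm,\qquad a^Tb=-\|a\|\|b\|\,\xi_+^T\xi_- .
\]
Indeed, if $w_-\ne0$ the second identity follows from the choice of $t$, and
if $w_-=0$ we are free to choose $\xi_-$ so that it holds.

The pairs $(a,b)$ and $(\|a\|\xi_+,-\|b\|\xi_-)$ have the same Gram matrix, so
a partial isometry $J$ maps the first to the second. Perturb the design by
$\nu J$, where
\[
\nu=\frac{\|w_+\|-\|w_-\|}{\|a\|+\|b\|}\le\bar S .
\]
The residuals at $a$ and $b$ become $(\|w_+\|-\nu\|a\|)\xi_+$ and
$(\|w_-\|+\nu\|b\|)\xi_-$, which have equal length. Since $a$ and $b$ are
mirror images in $\beta$, the corresponding $k\in\mathcal K$ satisfies
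$\zeta^Tk=0$.

Hence $\mu=\bar S$, that is, $\rho_{\rm op}(\beta)=S_n(\beta)$. The last
assertion follows from $S_n\le\rho_{\max}\le\rho_{\rm op}$.
\end{proof}

\end{document}
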